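# An Inverse Square-Root Law for the Impedance Error Tolerance of Barrier Voltage Control on Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract**—The online exponential barrier method regulates voltages using measurements and an estimated grid model. With one barrier, its local stability does not depend on the size of the impedance errors. This paper asks how accurate the impedances must be when several barriers act together. We consider linearized radial feeders with known topology, diagonal quadratic costs and fixed barrier weights. Either one type of power is controlled, or the R/X ratio is uniform and known. We prove that the largest relative line error that guarantees local stability on all feeders of depth $d$, for all costs and barrier parameters, has order exactly $1/\sqrt d$. In particular, arbitrarily small errors can destabilize a sufficiently deep feeder for every step-size. We also give explicit error bounds for local stability and for global convergence, both independent of the barrier steepness.

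**Index Terms**—Barrier Method, Feedback Optimization, Radial Networks, Robust Stability, Voltage Control

## I. Introduction

Feedback optimization controls inverters by inserting measured voltages into an optimization algorithm [2], [3]. The measurements replace the load data, but the update direction still uses estimated line impedances. These estimates are often poor in distribution systems.

Zhang and Zhang [1] proposed an online exponential barrier method for this setting. Their optimality theorem places a barrier on every active voltage constraint. Their analysis of inaccurate models keeps one barrier, at an attention node, and there the model error restricts the step-size without preventing local convergence. It is natural to ask whether this insensitivity survives when all the barriers needed for optimality are switched on.

The closest general result is due to Colombino, Simpson-Porco and Bernstein [4]. They prove convergence of the same type of iteration when the feedback operator is strongly monotone, and certify this by matrix inequalities. Section III shows that such a certificate, if required to hold for all barrier gains, fails under arbitrarily small errors on two buses. Ortmann et al. [5] observed much greater robustness in experiments with a related controller and left its analysis open. Another approach is to learn the model online [6].

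In this work, we determine the order of the tolerance for a fixed model. We assume linearized power flow, known topology, diagonal quadratic costs and fixed weights, with one type of controlled power or a known uniform R/X ratio. Let $\epsilon$ bound the logarithmic error of each line. Let $d$ be the depth of the feeder, $m$ the number of barriers, and $p=\min(m,2d)$.

- Errors $\epsilon\le c_0/\sqrt d$ preserve local stability, where $c_0>0$ is an absolute constant (Theorem 1).
- For $d\ge64$, an error of $8/\sqrt d$ can cause instability for every step-size (Theorem 4).
- The explicit bound $\epsilon\le1.37/p$ gives local stability, and $\epsilon\le1/(9p)$ gives global convergence with saturation (Theorems 2 and 3).

The positive results use a sufficiently small step-size. Their error bounds do not involve the impedance values, the costs, the barrier gains or the number of buses.

Section II gives the model and Section III the algorithm. Section IV proves the stability and convergence guarantees. Section V constructs the unstable feeders, and Section VI concludes.

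## II. Modeling and Problem Formulation

### A. Modeling of distribution systems

Consider a tree with root $0$ and buses $1,\dots,n$. Line $j$ joins bus $j$ to its parent $\pi(j)$. Let $P_j$ be the set of lines between the root and bus $j$. The depth is $d=\max_j|P_j|$. Given true line parameters $\ell_j>0$ and estimates $\hat\ell_j>0$, define
$$Z_{jl}=\sum_{r\in P_j\cap P_l}\ell_r,\qquad \hat Z_{jl}=\sum_{r\in P_j\cap P_l}\hat\ell_r .$$
Their inverses are the Laplacians of the tree with weights $1/\ell_j$ and $1/\hat\ell_j$, grounded at the root. As in [1], the voltage deviations are $x=Bu+\mathbf e$, where $u$ is the control and $\mathbf e$ is a constant offset. The controller knows only an estimate $\hat B$.

**Assumption 1:** $B=ZE$ and $\hat B=\hat ZE$, where each column of $E$ has exactly one nonzero entry, which is positive.

The matrix $E$ assigns each control to a bus. The assumption covers reactive power control and active power curtailment. It also covers joint control with $R=\gamma X$ for a known $\gamma$, by taking $Z=X$ and $E=[\gamma I\ \ I]$. Section V-B shows that it cannot simply be dropped.

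For $\epsilon>0$, the estimate has *error at most $\epsilon$* if $|\ln(\hat\ell_j/\ell_j)|\le\epsilon$ for every line.

### B. Optimal voltage control

The goal is to keep the control cost small subject to $x\le\bar x$ and $u\in\mathcal U$.

**Assumption 2:** The cost is $\frac12u^TQu$ with $Q\succ0$ diagonal, and $\mathcal U$ is a compact box with nonempty interior.

We write $q=\min_rQ_{rr}$.

## III. Algorithm

Fix curvatures $\beta_j>0$ and weights $\alpha_j\ge0$, of which $m\ge1$ are nonzero. The iteration uses the feedback vector of [1]:
$$u^{k+1}=\operatorname{Proj}_{\mathcal U}\big(u^k-\eta F(u^k)\big),\qquad F(u)=Qu+\hat B^Ty(u),\qquad y_j(u)=\alpha_je^{\beta_j(x_j-\bar x_j)}.\tag{1}$$
The weights are held fixed, so the reweighting and attention-switching steps of [1] are not part of (1). The Jacobian of $F$ is
$$J=Q+\hat B^T\Lambda B,\qquad\Lambda=\operatorname{diag}(\beta_jy_j).\tag{2}$$
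Let $L=\max_{\mathcal U}\|J\|$. An equilibrium $u^*$ exists by Brouwer's theorem. It is *nondegenerate* if $F_r(u^*)\neq0$ for every saturated control $r$.

**Definition 1:** The pair $(Z,\hat Z)$ is *robust* if all eigenvalues of (2) have real part at least $q$, for every admissible $E$ and $Q$ and every diagonal $\Lambda\succeq0$. The *tolerance* $\epsilon^*(d)$ is the supremum of those $\epsilon$ for which all pairs of depth at most $d$ and error at most $\epsilon$ are robust.

Robustness makes every nondegenerate equilibrium locally exponentially stable for $0<\eta\le q/L^2$. Indeed, near $u^*$ the saturated controls return to their bounds in one step. The Jacobian on the other controls again has the form (2), with columns of $E$ deleted. Its eigenvalues therefore satisfy $|1-\eta\mu|^2\le1-\eta q$.

Let $b_j^T$ and $\hat b_j^T$ be the rows of $B$ and $\hat B$. With one barrier, $J=Q+\Lambda_{jj}\hat b_jb_j^T$ is diagonally similar to a symmetric matrix $\succeq Q$, whatever the error. With several barriers, the test of [4] for box constraints needs one diagonal $G\succ0$ with $GJ+J^TG\succ0$. If this holds for all $\Lambda$, then $G\hat b_j$ is parallel to $b_j$ for every $j$. On a two-bus line with $E=I$, this forces $\hat\ell_1/\ell_1=\hat\ell_2/\ell_2$.

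## IV. Stability Analysis and Convergence Guarantee

We first prove the square-root bound. We then give an explicit local bound, and finally a global one. The imaginary unit is written $\mathrm i$.

**Theorem 1** (Square-root tolerance). *There is an absolute constant $c_0>0$ such that, under Assumptions 1–2, every pair of depth at most $d$ and error at most $c_0/\sqrt d$ is robust.*

The proof shows that a determinant has no zeros in a sector. For an exact model this follows from the classical half-plane property of electrical networks [7]. We show that the errors use up an angle of only $O(\epsilon^2)$ per level of the tree.

*Proof.* Let $\operatorname{Re}\mu<q$. By conjugation, assume $\operatorname{Im}\mu\le0$. The matrix $W=E(Q-\mu I)^{-1}E^T$ is diagonal. The numbers $g_j=e^{-\mathrm i\pi/4}\Lambda_{jj}$ and $h_j=e^{\mathrm i\pi/4}W_{jj}$ lie in the closed sector $|\arg|\le\pi/4$, and
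$$\det(J-\mu I)=\det(Q-\mu I)\,\mathcal P,\qquad \mathcal P=\det\big(I+\operatorname{diag}(h)\hat Z\operatorname{diag}(g)Z\big).$$
We must show that $\mathcal P\ne0$.

Put $S_j=\begin{pmatrix}0&h_j\\-g_j&0\end{pmatrix}$ and $D_j=\operatorname{diag}(\ell_j,\hat\ell_j)$. Starting from the leaves, define
$$Y_j=S_j+\sum_{\pi(l)=j}Y_l',\qquad Y_j'=Y_j(I+D_jY_j)^{-1},\qquad N_j=\det(I+D_jY_j).\tag{3}$$
Order the coordinates by bus. Then $\mathcal P=\det(Z\oplus\hat Z)\det\big((Z\oplus\hat Z)^{-1}+\bigoplus_jS_j\big)$. The first factor is $\prod_j\det D_j$. Eliminating leaves in the second gives the block pivots $D_j^{-1}+Y_j$. Hence, whenever all $Y_j$ are defined,
$$\mathcal P=\prod_jN_j.\tag{4}$$

We identify $Y=\begin{pmatrix}f+a&h\\-g&f-a\end{pmatrix}$ with the *state* $(g,h,f,a)$, and put $\Delta=f^2-a^2+gh$. Write the parameters of a line as $\ell=t(1+\nu)$ and $\hat\ell=t(1-\nu)$, so that $|\nu|\le\epsilon$. The line acts by
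$$(g',h',f',a')=\frac{(g,\ h,\ f+t\Delta,\ a-\nu t\Delta)}{N},\qquad N=1+2t(f+\nu a)+t^2(1-\nu^2)\Delta,\tag{5}$$
and $\Delta'=\Delta/N$.

For $\operatorname{Re}g,\operatorname{Re}h>0$, let $s=\sqrt g\sqrt h$ and $\gamma=\sqrt g/\sqrt h$, using principal roots. For $0<\theta<\pi/2$, let $K_\theta$ be the set of such triples $(g,h,f)$ for which
$$\omega:=\arcsin\frac{\sqrt{(\operatorname{Im}f)^2+(\operatorname{Im}s)^2}}{|s|}\quad\text{is defined and}\quad|\arg\gamma|+\omega\le\theta .$$
Let $c=10^{-3}$. For $|\arg g|,|\arg h|\le\pi/3$, define the potential
$$\Pi=\operatorname{Re}f+c\min_\pm\big(\pm\operatorname{Im}f+\Xi_\pm\big),\qquad \Xi_\pm=\sqrt{\operatorname{Re}(e^{\pm\mathrm i\pi/8}g)\operatorname{Re}(e^{\pm\mathrm i\pi/8}h)} .$$
It is positively homogeneous and superadditive in $(g,h,f)$.

Let $A_1=8/c$, and let $A_2$ be the constant of Lemma 2. Call a state *$\theta$-good* if there is an $f_0$ with
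$$(g,h,f_0)\in K_\theta,\qquad|a|\le A_1\epsilon\,\Pi,\qquad|f-f_0|\le A_2\epsilon^2\,\Pi,\tag{6}$$
where $\Pi=\Pi(g,h,f)$. By Lemma 1(i) and superadditivity, sums of $\theta$-good states are $\theta$-good.

Suppose first that all $g_j,h_j$ are nonzero. Each $S_j$ is then $\pi/4$-good, with $f_0=0$. With the constants of Lemma 2, take $c_0=\min\{\epsilon_0,\sqrt{c/(16A_3)}\}$. By induction, the state of a subtree of height $k\le d$ is $(\pi/4+kA_3\epsilon^2)$-good, and every $|N_j|\ge1/A_3$. Thus $|\mathcal P|\ge A_3^{-n}$. By continuity, this bound also holds when some $g_j$ or $h_j$ vanish. ∎

The following lemmas use one identity. If $a=\nu=0$ and $z_\pm=f\pm\mathrm is$, then (5) gives
$$N=(1+tz_+)(1+tz_-),\qquad f'\pm\frac{\mathrm is}{N}=\frac{z_\pm}{1+tz_\pm}.\tag{7}$$

**Lemma 1.** *Let $\theta\le\pi/3$ and $(g,h,f)\in K_\theta$.*

*(i) We have $|\arg g|,|\arg h|\le\theta$, and $K_\theta$ is closed under addition.*

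*(ii) We have $\pm\operatorname{Im}z_\pm\ge|s|/8$, and (5) with $a=\nu=0$ maps $K_\theta$ into itself.*

*(iii) If $|\rho-1|\le\sigma$ and $|\tilde f-f|\le\sigma|s|$, with $\sigma$ below an absolute constant, then $(\rho g,\rho h,\tilde f)\in K_{\theta+O(\sigma)}$.*

*Proof.* (i) The argument bounds follow from $g=s\gamma$, $h=s/\gamma$ and $|\arg s|\le\omega$. Given these bounds, the identity $\sin(A-B)\sin(A+B)=\sin^2A-\sin^2B$ shows that membership in $K_\theta$ is equivalent to
$$(\operatorname{Im}f)^2\le\big[|g|\sin(\theta\mp\arg g)\big]\big[|h|\sin(\theta\pm\arg h)\big]\quad\text{for both signs.}$$
The brackets are nonnegative real-linear functions of $g$ and $h$, and their geometric mean is superadditive.

(ii) We have
$$-\operatorname{Im}z_+\operatorname{Im}z_-=(\operatorname{Re}s)^2-(\operatorname{Im}f)^2=|s|^2\cos^2\omega\ge|s|^2/4 .$$
This gives the first claim. By (7), the line divides $\operatorname{Im}z_\pm$ by $|1+tz_\pm|^2$. Hence $s'=s/N$ has positive real part, and $\omega$ and $\gamma$ are unchanged.

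(iii) The number $\gamma$ is unchanged, and $\sin\omega\le\sqrt3/2$ changes by $O(\sigma)$. ∎

**Lemma 2.** *There are absolute constants $A_2,A_3,\epsilon_0>0$ with the following property. If $\epsilon\le\epsilon_0$ and $\theta\le\pi/4+c/16$, then (5) maps every $\theta$-good state to a $(\theta+A_3\epsilon^2)$-good state, and $|N|\ge1/A_3$.*

*Proof.* Put $\sigma=A_2\epsilon^2$ and $M=|f|+|s|$. We fix $A_2\ge1$ in Step 3. We then choose $\epsilon_0$ so that $\sigma$ is as small as required and $\sigma^2\le\epsilon^2$. All constants in $O(\cdot)$ and $\asymp$ are absolute and independent of $A_2$.

*Step 1: Comparison with an exact line.* By (6), $0\le\Pi\le\operatorname{Re}f+c|s|\le M$. Therefore
$$\operatorname{Re}f\ge-|s|,\qquad|a|=O(\epsilon M),\qquad|f-f_0|\le\sigma M,\qquad|\operatorname{Im}f_0|\le|s| .$$
Let $z_\pm=f\pm\mathrm is$ and $z^0_\pm=f_0\pm\mathrm is$. If $M\le10|s|$, Lemma 1(ii) gives $|\operatorname{Im}z^0_\pm|\ge M/80$. Otherwise the bounds above give $\operatorname{Re}z^0_\pm\ge M/2$. So each of the four numbers $z_\pm,z^0_\pm$ has modulus $\asymp M$ and distance $\asymp M$ from $(-\infty,0]$. Each therefore satisfies $|1+tz|\asymp1+tM$. Also $|\Delta|=|z_+z_--a^2|\asymp M^2$.

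Let $(N_0,f_0')$ and $(N_1,f_1')$ be the outputs of (7) for $f_0$ and $f$, respectively. Then
$$N-N_1=2t\nu a-t^2(a^2+\nu^2\Delta)=O\big(\epsilon^2tM(1+tM)\big),\qquad N_1-N_0=O\big(\sigma tM(1+tM)\big).$$
Consequently,
$$|N|\asymp(1+tM)^2,\qquad N_0/N=1+O(\sigma).\tag{8}$$
Lemma 1(ii) gives $(g/N_0,h/N_0,f_0')\in K_\theta$. Hence $|\arg g'|,|\arg h'|\le\pi/4+c/8$.

By (7), $|f_1'|+|s/N_1|\asymp M/(1+tM)$, so
$$N(f'-f_1')=-ta^2+f_1'(N_1-N)=O(\epsilon^2tM^2).\tag{9}$$
It follows that $M'\asymp M/(1+tM)$. Equation (5) now gives $|a'|=O(\epsilon M')$.

*Step 2: Growth of the potential.* Step 1 holds for every $t\ge0$. Keep $\nu$ fixed and write $\partial X=|N|^{-1}\frac{d}{dt}(|N|X)$. From (5), $\dot N/N=2(f'+\nu a')$. Thus $|N|g'$ and $|N|h'$ have constant modulus and rotate with angular velocity $-2\operatorname{Im}(f'+\nu a')$. Since $2\tan(3\pi/8+c/8)<5$,
$$|\partial\Xi'_\pm|\le5|f'||s'|+O(\epsilon^2M'^2).$$
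Similarly,
$$\partial f'=\Delta'-2\mathrm i f'\operatorname{Im}(f'+\nu a')=s'^2+|f'|^2+O(\epsilon^2M'^2).$$

Let $\varsigma$ be a sign attaining the minimum in $\Pi'$. Then $\Xi'_{-\varsigma}-\Xi'_\varsigma\ge-2|f'|$, so
$$\varsigma\operatorname{Im}(s'^2)=\sqrt2\,\big((\Xi'_{-\varsigma})^2-(\Xi'_\varsigma)^2\big)\ge-4\sqrt2\,|f'||s'| .$$
Hence $\varsigma\operatorname{Im}(s'^2)\ge|\operatorname{Im}(s'^2)|-12|f'||s'|$. Since $|\arg(s'^2)|\le\pi/2+c/4$, we also have $\operatorname{Re}(s'^2)+c|\operatorname{Im}(s'^2)|\ge\frac c2|s'|^2$. For almost every $t$, these estimates give
$$\begin{aligned}\partial\Pi'&\ge\tfrac c2|s'|^2+|f'|^2-17c|f'||s'|-O(\epsilon^2M'^2)\\&\ge\tfrac c4\big(|s'|^2+|f'|^2\big)-O(\epsilon^2M'^2)\ \ge\ \tfrac c8|\Delta'| .\end{aligned}$$
The function $|N|\Pi'$ is locally Lipschitz in $t$, and $|N||\Delta'|=|\Delta|$. Integration yields
$$|N|\Pi'\ge\Pi+\tfrac c8t|\Delta| .\tag{10}$$
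In particular, $|N||a'|\le A_1\epsilon\Pi+\epsilon t|\Delta|\le A_1\epsilon|N|\Pi'$. This is the second condition in (6).

*Step 3: The remaining conditions.* By (7),
$$f_1'-f_0'=\frac{f-f_0}{2}\sum_\pm\frac1{(1+tz_\pm)(1+tz^0_\pm)} .$$
Each denominator has modulus $\asymp(1+tM)^2$ and differs from $N$ by $O\big(t(|s|+\sigma M)(1+tM)\big)$. Together with (9), this gives
$$|N||f'-f_0'|\le\sigma\Pi+O\big((\epsilon^2+\sigma^2)t|\Delta|\big)+O(\sigma|s|).$$
Fix $A_2$ so large that the middle term is at most $\frac c8\sigma t|\Delta|$. By (10),
$$|f'-f_0'|\le\sigma\Pi'+O(\sigma|s'|).$$
Move $f_0'$ toward $f'$ by $O(\sigma|s'|)$, to a point $\tilde f$ with $|f'-\tilde f|\le\sigma\Pi'$. Lemma 1(iii), with $\rho=N_0/N$, gives $(g',h',\tilde f)\in K_{\theta+O(\sigma)}$. The lower bound on $|N|$ is in (8). ∎

The constant $c_0$ obtained in this way is small. The next bound is explicit, and for a fixed number of barriers it holds at every depth.

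**Theorem 2** (Explicit local tolerance). *Under Assumptions 1–2, let $\Lambda$ have at most $m$ nonzero entries and let $p=\min(m,2d)$. If the error is at most $1.37/p$, then all eigenvalues of (2) have real part at least $q$.*

For example, three barriers tolerate a factor of $1.57$ in either direction on every line.

*Proof.* Suppose $Jv=\mu v$ with $v\ne0$, $\operatorname{Re}\mu<q$ and $\operatorname{Im}\mu\le0$. Put $y=\Lambda Bv$, so that $-\hat B^Ty=(Q-\mu I)v$. Apply Lemma 3 to $\operatorname{Re}(e^{\mathrm i\phi}v)$ and $\operatorname{Re}(e^{\mathrm i(\phi-\pi/4)}y)$.

Each term has the form $C\cos(\phi+\phi_0)\cos(\phi+\phi_0+\vartheta)$ with $C\ge0$ and $|\vartheta|\le\pi/4$. Some $C$ is positive. For each nonzero term, the mean over $\phi$ divided by the mean absolute value is
$$\frac{\pi/2}{\pi/2-|\vartheta|+\tan|\vartheta|}\ge\frac{2\pi}{\pi+4}>\tanh1.37 .$$
Averaging (11) over $\phi$ gives a contradiction. ∎

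Lemma 3 is an inequality of the $P_*$ type used in complementarity theory [8]. Its constant is independent of the impedance values.

**Lemma 3.** *Let the error be at most $\epsilon$. Let $v,y$ be real vectors, where $y$ has at most $m$ nonzero entries. Let $\tau$ range over the terms $y_j(Bv)_j$ and $-v_r(\hat B^Ty)_r$. Then*
$$\Big|\sum\tau\Big|\le\tanh(p\epsilon)\sum|\tau| .\tag{11}$$

*Proof.* Put $w=Ev$, $V=Zw$, $U=\hat Zy$ and $V_0=U_0=0$. Grouping the controls by bus, it suffices to treat the terms $y_jV_j$ and $-w_jU_j$. Let $I_j$ and $H_j$ be the sums of $w$ and $y$ over the subtree at $j$. Then
$$V_j-V_{\pi(j)}=\ell_jI_j,\qquad U_j-U_{\pi(j)}=\hat\ell_jH_j .$$

*A flow with gains.* Split each line at its midpoint and take two copies, or layers, of the resulting tree. On the half of line $j$ adjacent to bus $l$, send $V_lH_j$ away from the root in layer 1 and $-U_lI_j$ in layer 2. Orient each arc along its positive flow and delete zero arcs. The net inflows at the two copies of bus $j$ are exactly $y_jV_j$ and $-w_jU_j$.

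The midpoint of line $j$ has net outflow $\ell_jI_jH_j$ in layer 1 and net inflow $\hat\ell_jI_jH_j$ in layer 2. Balance these by an arc between the layers, called a *rung*, whose gain lies in $[e^{-\epsilon},e^\epsilon]$. The rung enters layer 1 if $I_jH_j>0$ and layer 2 if $I_jH_j<0$.

*The network is acyclic.* Call a half-line *two-way* if its two arcs point in opposite directions, that is, if $U_lV_lI_jH_j>0$. Call the connected components formed by two-way half-lines *clusters*. Within a cluster, all midpoints have the same sign of $I_jH_j$, so all rungs enter the same layer.

A directed walk that leaves a cluster cannot return, since the underlying graph is a tree. Its rungs alternate in direction, so it uses at most one rung per cluster. A closed walk would therefore lie in one layer, which is impossible.

*A directed path has at most $2p$ rungs.* Consider a directed path between bus nodes. It crosses each half-line between clusters at most once, so these half-lines lie on the tree path between its ends. That tree path avoids the root. The directed path therefore visits fewer than $4d$ clusters and has fewer than $4d$ rungs.

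Next, consider a stretch in layer 2 between consecutive rungs. Measure $I$ and $H$ in the direction of travel. Then $-UI>0$ on each half-line of the stretch. Consecutive half-lines share $U$ or $I$, so $I$ keeps its sign. Since $IH$ has opposite signs at the two rungs, $H$ changes sign.

The stretch lies in the subtree $T_y$ spanned by the root and the support of $y$. It must therefore pass through a non-leaf bus of $T_y$ that lies in the support or is a branching point. If $T_y$ has $k$ leaves, there are at most $(m-k)+(k-1)$ such buses. Different stretches use different buses. Hence there are at most $m-1$ such stretches and at most $2m$ rungs.

*Conclusion.* An acyclic flow with gains decomposes into path flows from nodes of net outflow to nodes of net inflow. To obtain this decomposition, repeatedly subtract the largest feasible flow on such a path. Every path has gain in $[e^{-2p\epsilon},e^{2p\epsilon}]$. Thus $\sum\tau^+$ and $\sum\tau^-$ are within a factor $e^{2p\epsilon}$ of each other, which is (11). ∎

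Finally, we treat the nonlinear iteration. We use the positivity of filtered monotone nonlinearities, as in Zames and Falb [9]. To apply (11), we also need to bound the absolute values of the filtered products.

**Theorem 3** (Global convergence). *Under Assumptions 1–2, let the error be at most $1/(9p)$, where $p=\min(m,2d)$, and let $0<\eta\le1/(4L)$. Then (1) converges from every $u^0\in\mathcal U$ to its unique equilibrium.*

*Proof.* *Step 1: Two filters.* Let $\psi$ equal $1$ on $[-\frac12,\frac12)$, $-1$ on $[\frac12,\frac32)$, and $0$ elsewhere. For functions $\xi,\zeta$ with a common period, put
$$A_\rho\xi(t)=2\xi(t)-\xi(t+\rho)-\xi(t-\rho),\qquad C_\rho\zeta(t)=\int\psi(\tau)\zeta(t+\rho\tau)\,d\tau,$$
$$[\xi,\zeta]=\int_0^\infty\!\!\oint A_\rho\xi\;C_\rho\zeta\;dt\,\frac{d\rho}{\rho^2}.$$
Here $\oint$ denotes integration over a period, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. Let $\{\xi,\zeta\}$ be the same integral with the absolute value of the integrand. For vectors, sum over the coordinates.

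Let $\xi$ be Lipschitz. We have $C_\rho\dot\xi(t)=A_\rho\xi(t+\rho/2)/\rho$. Parseval's identity and the Cauchy–Schwarz inequality give
$$[\xi,\dot\xi]=c_1\|\dot\xi\|_2^2,\qquad\{\xi,\zeta\}\le c_2\|\dot\xi\|_2\|\zeta\|_2,\tag{12}$$
where
$$c_1=\int_0^\infty\frac{4(1-\cos\rho)^2\cos(\rho/2)}{\rho^3}d\rho=\frac{25\ln5-27\ln3}{8},\qquad c_2=\int_0^\infty\frac{4(1-\cos\rho)^2}{\rho^3}d\rho=4\ln2 .$$

Suppose also that $\zeta$ has bounded variation and that the pair is *comonotone*, meaning $(\xi(t)-\xi(t'))(\zeta(t)-\zeta(t'))\ge0$ for all $t,t'$. We claim that
$$\{\xi,\zeta\}\le9\,[\xi,\zeta].\tag{13}$$
Up to constants, each function is the integral of the indicators of its superlevel sets. These sets are nested. After complementing one set of each pair, it suffices to treat $\xi=1_T$ and $\zeta=-1_{T'}$ with $T,T'$ disjoint.

Put $R(\tau)=\oint1_T(t)1_{T'}(t+\tau)\,dt$ and $S_\pm=\int_0^\infty R(\pm\tau)\tau^{-2}d\tau$. Then $\int_0^\infty R(\rho\tau)\rho^{-2}d\rho=\tau^+S_++\tau^-S_-$. Expanding the filters gives
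$$[\xi,\zeta]=(S_++S_-)\int\psi(\tau)(1-|\tau|)^+d\tau=\tfrac58(S_++S_-),$$
$$\{\xi,\zeta\}\le\sum_\pm S_\pm\int_{-1/2}^{3/2}\big((\tau+1)^\pm+2\tau^\pm+(\tau-1)^\pm\big)d\tau=\tfrac{43}8S_++\tfrac{11}8S_- .$$
For the original functions, integrating $R(\tau)+R(-\tau)$ over the two levels gives
$$\oint(\xi(t+\tau)-\xi(t))(\zeta(t+\tau)-\zeta(t))\,dt=O(\min(\tau^2,1)).$$
All the integrals thus converge absolutely, and (13) follows.

*Step 2: The increments tend to zero.* Interpolate the first $K$ steps by $u(k\eta+\tau)=\operatorname{Proj}_{\mathcal U}(u^k-\tau F(u^k))$ for $0\le\tau\le\eta$. Then, almost everywhere,
$$\dot u+\mathbf n+F(u)=b,\tag{14}$$
where $\mathbf n(t)$ is piecewise constant and lies in the normal cone of $\mathcal U$ at $u(t)$, and $b(t)=F(u(t))-F(u^k)$. On each step, $\int\|b\|^2\le L^2\eta^2\int\|\dot u\|^2$.

Return from $u^K$ to $u^0$ along a segment in unit time, with $\mathbf n=0$ and $b$ defined by (14). Extend all functions periodically. Since $\mathcal U$ is compact,
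$$\|b\|_2^2\le\tfrac1{16}\|\dot u\|_2^2+C,\tag{15}$$
with $C$ independent of $K$.

Put $w=Qu+\mathbf n$, so that $-\hat B^Ty=\dot u+w-b$. Apply (11) to $A_\rho u(t)$ and $C_\rho y(t)$ and integrate:
$$[x,y]+[u,w]+[u,\dot u]-[u,b]\le\tfrac19\big(\{x,y\}+\{u,w\}+\{u,\dot u\}+\{u,b\}\big).$$
The pairs $(x_j,y_j)$ and $(u_r,w_r)$ are comonotone, so (13) removes their terms. By (12),
$$(c_1-c_2/9)\|\dot u\|_2\le\tfrac{10}9c_2\|b\|_2,\qquad\text{hence}\qquad\|\dot u\|_2\le3.1\|b\|_2 .$$
With (15), this bounds $\|\dot u\|_2$ independently of $K$. Therefore $\sum_k\|u^{k+1}-u^k\|^2<\infty$.

*Step 3: Convergence.* The vector $\mathbf n^k=(u^k-u^{k+1})/\eta-F(u^k)$ is normal to $\mathcal U$ at $u^{k+1}$. By Step 2, $b^k=F(u^{k+1})+\mathbf n^k\to0$. Let $u^*$ be any equilibrium, and put
$$v=u^{k+1}-u^*,\qquad\tilde y=y(u^{k+1})-y(u^*),\qquad\tilde w=Qv+\mathbf n^k+F(u^*).$$
Then $-\hat B^T\tilde y=\tilde w-b^k$. Moreover, $\tilde y_j(Bv)_j\ge0$ and $v_r\tilde w_r\ge qv_r^2$. Lemma 3 gives
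$$q\,\|u^{k+1}-u^*\|\le e^{2p\epsilon}\|b^k\|.\tag{16}$$
Thus $u^k\to u^*$. Inequality (16) holds for every $\epsilon$ and $\eta$. Applied to a constant trajectory, it also gives uniqueness. ∎

## V. Worst-Case Feeders

This section shows by exact constructions that the order in Theorem 1 is optimal and that Assumption 1 matters.

### A. Results on depth

**Theorem 4** (Instability). *For every $0<\epsilon\le1$, there is an instance satisfying Assumptions 1–2, with error at most $\epsilon$ and depth at most $56/\epsilon^2$, whose unique equilibrium is unstable for every $\eta>0$. The instance has $Q=I$, a common curvature $\beta$, and reactive power control with at most one inverter per bus. The equilibrium is unsaturated and satisfies $x\le\bar x$. Consequently,*
$$\frac{c_0}{\sqrt d}\le\epsilon^*(d)\le\frac8{\sqrt d}\qquad\text{for all }d\ge64 .$$

*Proof.* *Step 1: Attainable states.* Fix $\zeta=e^{3\mathrm i/2}$, which has positive real part. Consider subtrees of height at most $k$ and error at most $\epsilon$, with bus data $g_j=\lambda_j\ge0$ and $h_j=n_j/\zeta$ for real $n_j\ge0$. Let $\mathcal A_k$ be the set of states at their top buses for which (3) is defined.

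Identifying two top buses adds the states. For $\rho,\rho'>0$, we may also multiply all $\lambda_j$ by $\rho^2$, all $n_j$ by $\rho'^2$, and all line parameters by $1/(\rho\rho')$. This changes the state to
$$(\rho^2g,\ \rho'^2h,\ \rho\rho'f,\ \rho\rho'a).$$
Hence $\mathcal A_k$ is a convex cone. Along with any state, its closure $\bar{\mathcal A}_k$ contains $(g,0,0,0)$ and $(0,h,0,0)$.

Let $\mathcal G_k,\mathcal H_k\subset\mathbb C$ be the closed convex cones of these values $g$ and $h$. They increase with $k$, and $1\in\mathcal G_0$, $1/\zeta\in\mathcal H_0$. By continuity, (5) maps a state of $\bar{\mathcal A}_k$ into $\bar{\mathcal A}_{k+1}$ whenever $N\ne0$.

An exact unit line applied to $(g,h,0,0)$ divides $g$ and $h$ by $1+gh$. Letting one of them tend to infinity along its ray gives
$$\zeta\in\mathcal G_1,\qquad 0\neq g\in\mathcal G_k\ \Longrightarrow\ 1/g\in\mathcal H_{k+1}.$$

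*Step 2: Three levels widen the cone by $\epsilon^2/10$.* Suppose $\mathcal G_k$ contains the sector $0\le\arg\le\theta$, where $3/2\le\theta\le\pi$. Put $g=e^{\mathrm i\theta}$ and $v=1/(2\zeta)$. Then $(gv,1/g,0,0)\in\bar{\mathcal A}_{k+1}$.

Pass this state through a line with $(\ell,\hat\ell)=(e^{\epsilon/2},e^{-\epsilon/2})$, and add $(g,0,0,0)$. The result is
$$\frac1{1+v}\begin{pmatrix}ve^{-\epsilon/2}&1/g\\-g(1+2v)&ve^{\epsilon/2}\end{pmatrix},$$
which has determinant $1$. Pass it through a line with the opposite error, $(\ell,\hat\ell)=(e^{-\epsilon/2},e^{\epsilon/2})$. Here $N=2+2v\cosh\epsilon/(1+v)\neq0$. With $\chi=\cosh^2(\epsilon/2)$, we obtain
$$\frac g2\cdot\frac{1+\zeta^{-1}}{1+\chi\zeta^{-1}}\in\mathcal G_{k+3}.$$
Since $(\chi-1)/(\chi+1)\ge\epsilon^2/9$, the argument of this number is
$$\theta+\arctan\Big(\frac{\chi-1}{\chi+1}\tan\frac34\Big)\ge\theta+\frac{\epsilon^2}{10}.$$

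Start from $\theta=3/2$ and $k=1$. After at most $16.5/\epsilon^2+1$ repetitions, the angle exceeds $\pi$. Convexity then gives $\mathcal G_k=\mathbb C$ for some $k\le49.5/\epsilon^2+4$.

*Step 3: An unstable eigenvalue on a finite feeder.* The midpoint of a relative interior point of a convex set and a point of its closure lies in the relative interior [10, Theorem 6.1]. For a cone, the same holds for their sum. Thus $\mathcal A_k$ itself contains states $(g,h,f,a)$ with $h\ne0$, $f$ and $a$ fixed, and $g\in\mathbb C$ arbitrary.

Join the top bus to the root by an exact unit line. Its factor in (4) is $N=(1+f)^2-a^2+gh$. Choose $g$ so that $N=0$. Then $-\zeta$ is an eigenvalue of $\operatorname{diag}(n_j)\hat Z\operatorname{diag}(\lambda_j)Z$. Perturb the $n_j$ to rational values and clear denominators. An eigenvalue $\mu$ with $\operatorname{Re}\mu<0$ remains.

Attach $n_j$ new leaves to bus $j$ by exactly known lines, and put one inverter and no barrier on each. The sensitivity of an old bus to such a leaf equals its sensitivity to bus $j$. Hence $\mu$ is an eigenvalue of $\hat B^T\operatorname{diag}(\lambda)B$. The depth is at most $k+2\le56/\epsilon^2$.

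*Step 4: The equilibrium.* Set $Q=I$, $\alpha=\lambda$, $u^*=-\hat B^T\alpha$ and $\mathbf e=\bar x-Bu^*$. All entries of $u^*$ are negative. Choose a box $[\underline u,0]$ containing $u^*$ in its interior. At $u^*$ we have $x=\bar x$ and $F(u^*)=0$. By (16), there is no other equilibrium.

For $\beta>1/|\operatorname{Re}\mu|$, the linearization of (1) has the eigenvalue $1-\eta(1+\beta\mu)$. Its real part exceeds $1$ for every $\eta>0$. The bounds on $\epsilon^*(d)$ follow from Theorem 1 and the choice $\epsilon=8/\sqrt d$. ∎

The construction may use very many buses and widely spread impedances. It establishes a worst case and does not describe typical feeders.

### B. Results on the R/X ratio

Without Assumption 1, the tolerance is already zero at depth two. Take a two-bus line with barriers at both buses. Place one inverter, controlling both powers, at the far end. Let both resistances and the first reactance equal $1$ and be known exactly. Let the second reactance be $e^{\epsilon/2}$, estimated as $e^{-\epsilon/2}$. Then
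$$\det B\,\det\hat B=(e^{\epsilon/2}-1)(e^{-\epsilon/2}-1)<0 .$$
So $\hat B^TB$ has a negative eigenvalue, and Step 4 gives instability for every $\epsilon>0$.

## VI. Conclusion

We studied the online exponential barrier method with several fixed barriers on linearized radial feeders. Under Assumptions 1–2, the worst-case tolerance to relative line errors for local stability has order $1/\sqrt d$. We also proved explicit sufficient conditions for local stability and global convergence that hold for barriers of any steepness. These explicit conditions are not claimed to be sharp. Future work includes the exact order of the global tolerance, the sharp dependence on the number of buses, and time-varying barrier weights.
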